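# The Collaborative Gain of Distributed Multi-Armed Bandits Characterizes the Average

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a heterogeneous distributed bandit problem, the value of an arm is an aggregate of its mean rewards at $N$ agents. When the aggregate is the average, cooperation lowers each agent's worst-case regret from order $\sqrt T$ to order $\sqrt{T/N}$, a collaborative gain of $N$. This paper shows that such a gain characterizes the average. Every other anonymous, monotone aggregation rule that is independent of the origin and unit of the rewards has gain at most $N^{o(1)}$, even with unlimited communication. Without that independence, a Lipschitz rule with polynomial gain must agree with the average to first order. The order of the gain is then determined for the standard alternatives. It is $\log N$ for trimmed means, Gini welfare and a broad class containing them. It is $1/\log N$ for the median, and no rule does worse. The upper bounds are attained on time-varying directed graphs by an algorithm that is given no information about the network.**

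## I. Introduction

In a multi-armed bandit problem, a player repeatedly selects one of $M$ arms with unknown reward distributions and competes with the best arm. Over $T$ rounds, the optimal regret is of order $\log T$ on a fixed instance [1] and $\sqrt{MT}$ in the worst case [2]. When $N$ networked agents face identical arms, they can pool their samples and learn $N$ times faster [3].

The heterogeneous problem was introduced in [4]. Each agent has its own reward distributions, and an arm is valued by the average of its local means. Zhu and Liu [5] solved this problem on time-varying directed graphs without global information. They also observed that agents who know $N$ obtain regret $O(\log T/N)$, the largest possible "collaborative gain". A factor $N$ likewise appears in the statistical terms of later bounds for random graphs [6] and adversarial rewards [7]. Weighted averages are treated in [8].

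The average is often not the intended criterion. Hospitals comparing treatments may prefer a trimmed mean or a median, which discounts atypical sites, or a welfare index, which favors the worst-served sites. The conclusion of [5] singles out criteria beyond convex combinations as an important open direction. The basic question is which criteria retain the benefit of a large network.

Bandits with nonlinear welfare objectives are studied in [9]–[11]. Those works give algorithms for choosing lotteries or allocations, and do not classify objectives by their gain. The technically closest results are in statistics. For a Gaussian mean vector of length $N$, the optimal estimation error is of order $1/\sqrt{\log N}$ for the normalized $\ell_1$ norm [13], by methods originating in [12]. It is of order $\sqrt{\log N}$ for the smallest entry [14]. A population of Bernoulli parameters, each sampled $n$ times, can be recovered with Wasserstein error of order $1/\sqrt{n\log N}$ when $n$ lies between $\log N$ and a small power of $N$ [15]. Quantiles and trimmed means of a smooth population are treated in [16]. Each of these results concerns particular targets or restricted populations.

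This paper treats all rules at once. Its main result is that, among anonymous and monotone rules that do not depend on the units of the rewards, only the average has a gain that grows as a power of $N$. The proof rests on a dichotomy. If a rule is not determined by finitely many moments, sampling noise hides information that it needs. If a rule other than the average is so determined, a single agent can move it by a constant amount, however large the network is. For fixed $M$, the results for unit-free rules are as follows.

| Aggregation rule | Minimax regret per agent | Gain |
|---|---|---|
| Average | $\Theta(\sqrt{T/N})$ | $N$ |
| Any other rule | at least $N^{-o(1)}\sqrt T$ | at most $N^{o(1)}$ |
| Trimmed means, tail averages, Gini welfare | $\Theta(\sqrt{T/\log N})$ | $\log N$ |
| Median | $\Theta(\sqrt{T\log N})$ | $1/\log N$ |

## II. Problem Formulation

There are $N\ge2$ agents and $M\ge2$ arms. At each time $t\in\{1,\dots,T\}$, agent $i$ pulls an arm $a_i(t)$, observes the reward $X_{i,a_i(t)}(t)$, and broadcasts a message to its out-neighbors in a directed graph $\mathbb G(t)$. The variables $X_{i,k}(t)\in[0,1]$ are independent. Their distributions do not depend on $t$, and their means are $\mu_{i,k}$. A choice of these distributions is an *instance*.

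Agents know $T$, may randomize, and may send messages of any length. The graph sequence is deterministic and uniformly strongly connected: for some $l$, the union of any $l$ consecutive graphs is strongly connected.

An *aggregation rule* is a real function $F$, defined on real vectors of every finite length, with the following properties.

1. *Anonymity:* $F(x)$ depends only on the empirical distribution of the entries of $x$. Thus permuting or replicating the population has no effect.
2. *Monotonicity:* $F(x)\le F(y)$ whenever $x\le y$ entrywise.
3. *Unanimity and stability:* $F(b\mathbf 1)=b$, and $|F(x)-F(y)|\le\Lambda\|x-y\|_\infty$ for a constant $\Lambda$ independent of the length.

The rule is *unit-free* if
$$F(ax+b\mathbf 1)=aF(x)+b\qquad\text{for all }a>0,\ b\in\mathbb R. \tag{1}$$
Monotonicity and (1) imply property 3 with $\Lambda=1$. These are classical requirements for measures of location [17], and (1) is a standard invariance in social choice [18]. Examples are the average $\bar x$, the minimum, and the median $x_{(\lceil n/2\rceil)}$, where $x_{(1)}\le\dots\le x_{(n)}$ are the sorted entries of $x\in\mathbb R^n$.

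The value of arm $k$, its gap, and the regret of agent $i$ are
$$\mu_k=F(\mu_{1,k},\dots,\mu_{N,k}),\qquad \Delta_k=\max_{k'}\mu_{k'}-\mu_k,\qquad R_i(T)=\sum_{t=1}^T\mathbf E\,\Delta_{a_i(t)}.$$
For the average, this is the regret of [5]. Let $\mathcal R_F(N,T)$ be the infimum over algorithms of the supremum over instances of $\max_iR_i(T)$. Define the *collaborative gain* by
$$\Gamma_F(N)=\liminf_{T\to\infty}\frac{T}{\mathcal R_F(N,T)^2}.$$
The number of arms is regarded as fixed. All bounds on $\Gamma_F$ below hold for every uniformly strongly connected graph sequence.

Two subclasses of rules will be used. A rule has *bounded influence* if there is a constant $L$ such that, for all $n$ and $x,y\in\mathbb R^n$,
$$|F(x)-F(y)|\le \frac Ln\|x-y\|_1. \tag{2}$$
Write $S_j(x)=\frac1n\sum_{i\le j}x_{(i)}$. A rule is *regular* if, in the same sense,
$$|F(x)-F(y)|\le L\max_{j\le n}|S_j(x)-S_j(y)|. \tag{3}$$
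Since $nS_j(x)$ is the smallest sum of $j$ entries, (3) implies (2).

*Remark 1:* Two large families are regular.

The first consists of the rules $F(x)=\sum_jx_{(j)}\int_{(j-1)/n}^{j/n}w$, where $w$ is a probability density of bounded variation on $[0,1]$. Summation by parts gives (3), with $L$ equal to $\sup w$ plus the total variation of $w$. These rules are unit-free. They include means that trim fixed fractions, the average of a fixed worst-off fraction, and Gini welfare, for which $w(u)=2(1-u)$.

The second consists of all concave rules with bounded influence. For a symmetric, concave, monotone function, $S_j(x)\ge S_j(y)$ for all $j$ implies $F(x)\ge F(y)$ [19, Ch. 3]. If the maximum in (3) is $\eta$, lowering the smallest entry of $y$ by $n\eta$ produces this domination. Then (2) gives $F(x)\ge F(y)-L\eta$. □

## III. Algorithm

The algorithm is built around an estimator. Each agent turns $n$ fresh rewards of an arm $k$ into a *record*, and a deterministic symmetric map turns the $N$ records into a number $\hat\mu\in[0,1]$. The estimator has *accuracy* $r=r(N)$ if
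$$\mathbf E|\hat\mu-\mu_k|\le r/\sqrt n\qquad\text{for all }n\ge N\text{ and all instances.}$$

The *plug-in estimator* applies $F$ to the local sample means. It is used with $r=1/\sqrt N$ for the average and with $r=\Lambda\sqrt{\log N}$ for a general rule.

For nonlinear rules, the plug-in bias can be of order $1/\sqrt n$ however large $N$ is. Regular rules therefore use the following *Fourier estimator*. Put $\lambda=n/8$ and $\omega=\sqrt{(\lambda\log N)/2}$. Agent $i$, holding rewards $X_1,\dots,X_n$, draws a Poisson variable $K_i$ with mean $\lambda$. Its record is the polynomial
$$Z_i(\xi)=\prod_{s=1}^{\min\{K_i,n\}}\Big(1+\frac{\mathrm i\xi X_s}{\lambda}\Big),\qquad \mathrm i=\sqrt{-1}.$$
This is the Poisson estimator of an exponential used in Monte Carlo methods [20]. Apart from the truncation, its mean is $e^{\mathrm i\xi\mu_{i,k}}$ for every reward distribution.

Let $J$ have density proportional to $(\sin(v/4)/v)^4$. It has finite variance, and its characteristic function $\psi$ is real and vanishes outside $[-1,1]$. With $\bar Z=\frac1N\sum_iZ_i$, define
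$$\hat H(z)=\frac2\pi\int_0^\infty\frac{1-\psi(\xi/\omega)\,\mathrm{Re}\big(e^{-\mathrm i\xi z}\bar Z(\xi)\big)}{\xi^2}\,d\xi,\qquad H_y(z)=\frac1N\sum_i|y_i-z|. \tag{4}$$
The estimate is $F(\hat x)$, where $\hat x$ is the lexicographically first minimizer of $\sup_{z\in[0,1]}|\hat H(z)-H_y(z)|$ over $y\in[0,1]^N$. It is used with $r=C_0L/\sqrt{\log N}$, where $C_0$ is the absolute constant of Lemma 7.

To *relay* items means to broadcast, at every step, all such items created or received so far.

**Algorithm 1** (executed by each agent until time $T$)

**Initialization:** Set $n_0=\lceil T^{1/4}\rceil$ and draw a label uniformly from $[0,1]$. For $n_0$ steps, pull arm 1 and relay labels. Take the number of labels seen as $N$. For $s\ge0$, set
$$\varepsilon=r\sqrt{M/T},\qquad n_s=2^sn_0,\qquad u_s=\frac{T}{Mn_s},\qquad b_s=\varepsilon\max\{1,u_s\}^{7/8}.$$
Give each arm $k$ the level $s_k=0$ and the index $I_k=\infty$. Then repeat the following epoch.

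1. **Decision Making:** Select the arm $k$ with the largest index, breaking ties toward smaller $k$. With $s=s_k$, pull it $5n_s$ times and form five independent records.
2. **Transmission:** Pull arm $k$ another $n_s$ times while relaying the labeled records of this epoch.
3. **Updating:** Let $\hat\mu_{k,s}$ be the median of the five resulting estimates. Set $I_k=\hat\mu_{k,s}+b_s$ and increase $s_k$ by one.

As in [2], the bonus depends on the ratio of $T/M$ to the sample size. The upper bounds below hold for $T\ge T_0=(MNl)^4$, a threshold the agents need not know. The lower bounds hold for each agent separately, even if all agents know the network and see all observations immediately. The constants $c,C>0$ depend only on $F$. "Large $N$" refers to a threshold depending only on $F$ and, where present, $\epsilon$.

*Theorem 1:* For the average, Algorithm 1 achieves $R_i(T)\le C\sqrt{MT/N}$ for all $T\ge T_0$. For every other unit-free rule $F$ and every $\epsilon>0$,
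$$\mathcal R_F(N,T)\ge N^{-\epsilon}\sqrt T\qquad\text{for all large }N\text{ and all }T\ge N.$$

The first statement is the familiar benchmark, and the second is the main result. It also excludes gap-dependent guarantees of the kind considered in [5, Remark 3].

*Corollary 1:* Let $F$ be unit-free. Suppose there are $K,\epsilon>0$ such that, for all $N$ and $T$, some algorithm on the complete graph satisfies
$$R_i(T)\le\sum_{k:\Delta_k>0}\frac{K\log T}{N^{\epsilon}\Delta_k}+KN^K$$
on every instance. Then $F$ is the average.

The obstruction extends to rules that depend on the units.

*Theorem 2:* Let $F$ be any aggregation rule. If, for some $\epsilon>0$, $\Gamma_F(N)\ge N^\epsilon$ for infinitely many $N$, then for every $b\in(0,1)$ and every vector $x$,
$$F(b\mathbf 1+sx)=b+s\bar x+o(s)\qquad\text{as }s\downarrow0. \tag{5}$$

*Remark 2:* The term $o(s)$ cannot be removed. The rule $-\log(\frac1N\sum_ie^{-x_i})$ satisfies (1) only for $a=1$. By Taylor's formula, its plug-in error is $O(1/\sqrt{Nn}+1/n)$. It therefore has accuracy $O(1/\sqrt N)$, and Lemma 8 gives it a gain of order at least $N$. □

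The next two theorems determine the order of the gain for the common alternatives to averaging.

*Theorem 3:* Let $F$ be a unit-free rule other than the average. If $F$ has bounded influence, then $\mathcal R_F(N,T)\ge c\sqrt{T/\log N}$ for all large $N$ and $T\ge N$. If $F$ is regular, then Algorithm 1 achieves $R_i(T)\le C\sqrt{MT/\log N}$ for $T\ge T_0$, and hence $\Gamma_F(N)=\Theta(\log N)$.

*Theorem 4:* For every aggregation rule, Algorithm 1 achieves $R_i(T)\le C\sqrt{MT\log N}$ for $T\ge T_0$. For the median, $\mathcal R_F(N,T)\ge c\sqrt{T\log N}$ for all large $N$ and $T\ge N$, and hence $\Gamma_F(N)=\Theta(1/\log N)$.

*Remark 3:* The loss is discontinuous in the rule. Trimming any fixed positive fraction of the agents reduces the order of the gain from $N$ to $\log N$. These are worst-case statements. They do not determine the limiting coefficient of $\log T$ on a fixed instance. □

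## IV. Analysis

Write $\mathrm{TV}$ for total variation distance and $\mathsf D_z$ for the point mass at $z$. We use the following standard facts [21, Ch. 2]:

- $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $1-\mathrm{TV}\ge\frac1{2(1+\chi^2)}$.
- Over products, $\mathrm{TV}$ is subadditive and $1+\chi^2$ is multiplicative.
- $\chi^2$ is convex in each argument.

### A. From Testing to Regret

The reduction below is the method of two priors, with moment matching as in [12], [13].

Fix $T$ and $\delta>0$, and put $h=\delta\sqrt T$. For $|\delta z|\le1$, let $B_z$ be the law of $T$ independent random signs with mean $\delta z$. For a distribution $P$, let $B_P=\int B_z\,dP(z)$. For a random vector $U\in\mathbb R^N$, let $\mathbf P_U=\mathbf E[B_{U_1}\otimes\dots\otimes B_{U_N}]$.

Random vectors $U,V$ are *$g$-separated* for a rule $F$ if, for some number $\theta$,
$$\mathbf P(F(U)\ge\theta+g)\ge\tfrac78,\qquad \mathbf P(F(V)\le\theta-g)\ge\tfrac78.$$
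Define the rescaled rule $F^{b,s}(x)=(F(b\mathbf 1+sx)-b)/s$. It equals $F$ when $F$ is unit-free.

*Lemma 1:* Let $b\in(0,1)$, $a=\min\{b,1-b\}$ and $s=a\delta$. Suppose $U,V\in[-1/\delta,1/\delta]^N$ are $g$-separated for $F^{b,s}$, and $\mathrm{TV}(\mathbf P_U,\mathbf P_V)\le\frac12$. Then, for every algorithm and agent $i$, there is an instance whose nonzero gaps are all at least $sg$ and on which $R_i(T)\ge sgT/8$.

*Proof:* Given a vector $x$, let arm 1 pay $b\pm a$ at agent $j$, with mean $b+sx_j$. Let arm 2 pay the constant $b+s\theta$, which lies in $[sg,1]$ by separation. Let all other arms pay zero.

If $F^{b,s}(x)\ge\theta+g$, arm 1 is optimal. If $F^{b,s}(x)\le\theta-g$, arm 2 is optimal. In both cases every other arm has gap at least $sg$.

Let $\phi$ be the fraction of steps at which agent $i$ pulls arm 1. It is a function of the table of arm-1 rewards and of independent randomness. Drawing $x$ as $U$ or as $V$ therefore gives $\mathbf E_U(1-\phi)+\mathbf E_V\phi\ge\frac12$. Restricting the two expectations to the separation events loses at most $\frac14$. Hence, for some $x$ in one of these events, the expected fraction of suboptimal pulls is at least $\frac18$. ■

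*Lemma 2:* If $|\delta y|,|\delta z|\le\frac12$, then
$$1+\chi^2(B_y\|B_z)\le e^{2h^2(y-z)^2}. \tag{6}$$
If $P,Q$ are supported on $[-A,A]$ and have the same first $d$ moments, with $\delta A\le1$ and $A^2h^2\le(d+1)/2$, then
$$\mathrm{TV}(B_P,B_Q)\le\sqrt2\,\Big(\frac{eA^2h^2}{d+1}\Big)^{(d+1)/2}. \tag{7}$$

*Proof:* For one sign, the $\chi^2$ divergence is $\delta^2(y-z)^2/(1-\delta^2z^2)$. This gives (6).

The densities $\ell_z=dB_z/dB_0$ have inner products $\langle\ell_y,\ell_z\rangle=(1+\delta^2yz)^T$ in $L^2(B_0)$. Therefore
$$4\,\mathrm{TV}(B_P,B_Q)^2\le\Big\|\int\ell_z\,d(P-Q)\Big\|^2=\sum_{j>d}\binom Tj\delta^{2j}\Big(\int z^j\,d(P-Q)\Big)^2\le4\sum_{j>d}\frac{(Ah)^{2j}}{j!}.$$
The last series is at most twice its first term, and $j!\ge(j/e)^j$. ■

### B. Characterization of the Average

For $x\in\mathbb R^n$, let $m(x)\in\mathbb R^d$ have entries $\frac1n\sum_ix_i^j$, $1\le j\le d$. A rule is *$d$-determined* if $m(x)=m(y)$ implies $F(x)=F(y)$, for vectors of any lengths. Lemmas 3–5 do not assume (1).

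*Lemma 3:* If $F$ is $d$-determined, then $F=f\circ m$ for a function $f$ that is continuous on the closure of the range of $m$.

*Proof:* Let $\kappa(x)$ list the first $d$ cumulants of the empirical distribution of $x$. We use two standard properties of cumulants (see, e.g., [22]). First, $\kappa(x)$ is the image of $m(x)$ under a polynomial bijection of $\mathbb R^d$ with polynomial inverse. Second, $\kappa(x\oplus u)=\kappa(x)+\kappa(u)$, where $x\oplus u$ lists all the sums $x_i+u_j$.

Fix $\eta>0$ and a vector $u^0\in(-\eta,\eta)^d$ with distinct entries. The Jacobian determinant of $m:\mathbb R^d\to\mathbb R^d$ at $u^0$ is a nonzero multiple of a Vandermonde determinant. By the inverse function theorem, $\kappa((-\eta,\eta)^d)$ contains a ball of some radius $\rho>0$ around $\kappa(u^0)$.

Suppose $\|\kappa(x)-\kappa(y)\|<\rho$. Choose $u\in(-\eta,\eta)^d$ with $\kappa(u)=\kappa(u^0)+\kappa(x)-\kappa(y)$. Then $x\oplus u^0$ and $y\oplus u$ have the same first $d$ moments, so $F(x\oplus u^0)=F(y\oplus u)$. These two vectors are entrywise within $\eta$ of replications of $x$ and $y$, respectively. Hence $|F(x)-F(y)|\le2\Lambda\eta$.

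Thus $F$ is a uniformly continuous function of $\kappa$, and it extends continuously to the closure of the range of $\kappa$. Changing coordinates back to moments gives $f$. ■

The next lemma is the central step. It produces an agent whose influence does not vanish as the network grows.

*Lemma 4:* Suppose $F$ is $d$-determined for some $d$ and is not the average. There are constants $g,\tau>0$ such that, for all large $N$, there are $u,v\in\mathbb R^N$ with entries $O(\sqrt N)$ that differ in just one coordinate, by $\tau$, and satisfy $F(u)-F(v)\ge2g$.

*Proof:* Take the least such $d\ge1$. A 1-determined rule satisfies $F(x)=F(\bar x\mathbf 1)=\bar x$, so $d\ge2$. By minimality, there are vectors $x,y$ with $F(x)\ne F(y)$ whose first $d-1$ moments agree. Exchanging them if necessary, we have
$$m(x)=p,\qquad m(y)=p+\beta\mathbf e_d,\qquad\beta>0,$$
where $\mathbf e_j$ is the $j$th unit vector. Let $x^{[n]}$ be the vector of length $n$ obtained by repeating $x$ cyclically. Then $m(x^{[n]})\to p$.

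We first show that $d$ is odd. With $z=(\beta N)^{1/d}$, the moments of $(x^{[N-1]},z)$ tend to $p+\beta\mathbf e_d$. For large $N$ this vector dominates $x^{[N]}$. Monotonicity, Lemma 3 and $F(x)\neq F(y)$ give
$$f(p+\beta\mathbf e_d)>f(p). \tag{8}$$
If $d$ were even, $(x^{[N-1]},-z)$ would have the same limiting moments and be dominated by $x^{[N]}$. This would contradict (8). So $d$ is odd and $d\ge3$.

Now let $\alpha>0$, and set $z=(\alpha N)^{1/(d-1)}$, $\tau=\beta/(\alpha d)$, and
$$v=(x^{[N-2]},-z,z),\qquad u=(x^{[N-2]},-z,z+\tau).$$
The contribution of the last two entries tends to zero for moments of order below $d-1$. It tends to $2\alpha$ for order $d-1$. For order $d$, it is zero in $v$, and in $u$ it is
$$\frac{(z+\tau)^d-z^d}{N}\longrightarrow d\tau\alpha=\beta.$$
By Lemma 3, as $N\to\infty$,
$$F(u)-F(v)\longrightarrow f(p+2\alpha\mathbf e_{d-1}+\beta\mathbf e_d)-f(p+2\alpha\mathbf e_{d-1}).$$
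Both arguments lie in the domain of $f$, since they are limits of moment vectors. By continuity and (8), the right side is positive for small $\alpha$. Fix such an $\alpha$ and call this value $3g$. Finally, $z=O(\sqrt N)$ because $d\ge3$. ■

*Lemma 5:* Let $F$ be any rule other than the average, and let $\epsilon>0$. There is $g>0$ such that, for all large $N$, there are random vectors $U,V\in\mathbb R^N$ with the following properties. They take finitely many values and are $g$-separated for $F$. Whenever $T\ge N$ and $h\le N^{-\epsilon}$, their entries are at most $1/(2\delta)$ in absolute value and $\mathrm{TV}(\mathbf P_U,\mathbf P_V)\le\frac12$.

*Proof:* Fix $d$ with $(d+1)\epsilon>1$. The vectors constructed below have entries $O(\sqrt N)$, while $\delta\le N^{-\epsilon-1/2}$. So the bound on the entries holds for large $N$.

**Case A:** $F$ is $d$-determined. Take $U=u$ and $V=v$ from Lemma 4. By (6), $\chi^2(\mathbf P_U\|\mathbf P_V)\le e^{2h^2\tau^2}-1$, which tends to zero.

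**Case B:** $F$ is not $d$-determined. There are vectors $x,y$ with $m(x)=m(y)$ and $F(x)-F(y)=2g>0$. After replication, both lie in $[-A,A]^n$ for some $A$ and $n$. Let $P,Q$ be their empirical distributions.

The rule may be discontinuous in the masses of $P$ and $Q$, so we tilt both before sampling. With $\eta=3n/\sqrt N$, let $U$ and $V$ have independent entries drawn, respectively, from
$$P^+=(1-\eta)P+\eta\mathsf D_A,\qquad Q^-=(1-\eta)Q+\eta\mathsf D_{-A}.$$

For an atom $z<A$ of $P$, let $p_z=P((-\infty,z])\ge1/n$. The fraction of entries of $U$ that are at most $z$ has mean $(1-\eta)p_z$ and variance at most $p_z/N$. By Chebyshev's inequality, it exceeds $p_z$ with probability at most
$$\frac1{N\eta^2p_z}\le\frac1{9n}.$$
So, with probability at least $8/9$, the empirical distribution of $U$ stochastically dominates $P$. Replicating to a common length and sorting then shows $F(U)\ge F(x)$. Symmetrically, $F(V)\le F(y)$ with probability at least $8/9$. This proves separation.

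By convexity and (6),
$$\chi^2(B_{P^+}\|B_P)=\eta^2\chi^2(B_A\|B_P)\le\eta^2(e^{8A^2h^2}-1).$$
Since $N\eta^2=9n^2$ and $h\le N^{-\epsilon}$, it follows that $\mathrm{TV}(\mathbf P_U,B_P^{\otimes N})\to0$. The same holds for $\mathbf P_V$ and $B_Q^{\otimes N}$. By (7),
$$\mathrm{TV}(B_P^{\otimes N},B_Q^{\otimes N})=O(N^{1-(d+1)\epsilon})\to0.$$
These estimates are uniform in the permitted $T$ and $h$. The triangle inequality finishes the proof. ■

*Proof of Theorem 1 (lower bound) and Corollary 1:* Let $F$ be unit-free and not the average. Apply Lemma 5 with $\epsilon/4$ in place of $\epsilon$. Then apply Lemma 1 with $b=\frac12$ and $h=N^{-\epsilon/4}$. For every algorithm we obtain an instance on which
$$R_i(T)\ge\frac g{16}N^{-\epsilon/4}\sqrt T,\qquad\min_{k:\Delta_k>0}\Delta_k\ge\frac{gN^{-\epsilon/4}}{2\sqrt T}. \tag{9}$$
For large $N$, this proves the lower bound of Theorem 1.

For the corollary, we may assume $\epsilon\le1$. Take $T=\lceil N^{2K+2}\rceil$. On the instance in (9), the assumed guarantee is $O(N^{-3\epsilon/4}\sqrt T\log N)$. This contradicts (9) for large $N$. ■

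*Proof of Theorem 2:* Suppose (5) fails. Then there are $b$, $x$ and $s_j\downarrow0$ such that $F^{b,s_j}(x)$ stays bounded away from $\bar x$. The functions $F^{b,s_j}$ are rules with the common constant $\Lambda$. By the Arzelà–Ascoli theorem and a diagonal argument over lengths, a subsequence converges pointwise to a rule $F_\infty$. This rule is not the average.

Fix $\epsilon'>0$ and a large $N$, and take $g,U,V$ from Lemma 5 for $F_\infty$ and $\epsilon'$. Since $U,V$ take finitely many values, they are $(g/2)$-separated for $F^{b,s_j}$ for large $j$ in the subsequence. Put
$$a=\min\{b,1-b\},\qquad\delta_j=s_j/a,\qquad T_j=\lfloor N^{-2\epsilon'}\delta_j^{-2}\rfloor.$$
Then $T_j\to\infty$ and $\delta_j\sqrt{T_j}\le N^{-\epsilon'}$. Lemma 1 gives $\mathcal R_F(N,T_j)\ge s_jgT_j/16$ for large $j$, and hence
$$\Gamma_F(N)\le\frac{256}{a^2g^2}N^{2\epsilon'}$$
for all large $N$. Taking $\epsilon'=\epsilon/3$ contradicts the hypothesis. ■

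### C. Bounded Influence and the Median

By anonymity and (2), a rule with bounded influence is $L$-Lipschitz in the Wasserstein distance $W_1$ between empirical distributions. It therefore extends continuously to all compactly supported distributions. Unanimity forces $L\ge1$.

*Lemma 6:* Let $F$ be a unit-free rule with bounded influence, other than the average. There is $c_1>0$ such that, for every $d\ge1$, some distributions $P,Q$ on $[-1,1]$ have the same first $d$ moments and satisfy $|F(P)-F(Q)|\ge c_1/d$.

*Proof:* By (1), there is a vector $x$ with entries in $[-1,1]$, $\bar x=0$, and $g_0=|F(x)|\in(0,1]$. Put $\gamma=g_0/(72L)$. Let $P_0$ be the empirical distribution of $(\gamma/d)x$.

Consider a polynomial $p$ of degree at most $d$ with $|p(z)|\le1+d|z|$ on $[-1,1]$. Write $p(z)=p(0)+zq(z)$ and $q^*=\max_{[-1,1]}|q|$. For $|z|\ge1/(4d)$,
$$|q(z)|\le\frac{2+d|z|}{|z|}\le9d.$$
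Bernstein's inequality, $|q'(z)|\le dq^*/\sqrt{1-z^2}$, gives $|q'|\le2dq^*$ on $[-\frac12,\frac12]$. Hence $q^*\le9d+q^*/2$, that is, $q^*\le18d$. Consequently $|p(z)-p(0)-zq(0)|\le36d^2z^2$ for $|z|\le\frac12$. Since $P_0$ has mean zero,
$$\Big|\int p\,dP_0-p(0)\Big|\le36\gamma^2.$$

Apply the Hahn–Banach and Riesz theorems in $C[-1,1]$ with the norm $\sup_z|p(z)|/(1+d|z|)$. They give a signed measure $\nu=\nu^+-\nu^-$ that agrees with $P_0-\mathsf D_0$ on polynomials of degree at most $d$ and satisfies
$$\int(1+d|z|)\,|\nu|(\mathrm dz)\le36\gamma^2.$$
The parts $\nu^+$ and $\nu^-$ have a common mass $\alpha$. The distributions
$$P=\frac{P_0+\nu^-}{1+\alpha},\qquad Q=\frac{\mathsf D_0+\nu^+}{1+\alpha}$$
have the same first $d$ moments. Transporting $\nu^-$ to $\alpha P_0$ and $\nu^+$ to $\alpha\mathsf D_0$ shows that
$$W_1(P,P_0)+W_1(Q,\mathsf D_0)\le\int\Big(|z|+\frac1d\Big)|\nu|(\mathrm dz)\le\frac{36\gamma^2}d.$$
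Therefore $|F(P)-F(Q)|\ge(g_0\gamma-36L\gamma^2)/d=g_0\gamma/(2d)$. ■

*Proof of Theorem 3 (lower bound):* Take $d=\lceil2\log N\rceil$ and $h^2=(d+1)/e^3$. Then $\delta\le1$ for $T\ge N$. Let $U,V$ have independent entries from the distributions $P,Q$ of Lemma 6, ordered so that $F(P)>F(Q)$. By (7),
$$\mathrm{TV}(\mathbf P_U,\mathbf P_V)\le\sqrt2Ne^{-(d+1)}\le\tfrac12.$$

On the line, $W_1$ is the $L^1$ distance between distribution functions. So the expected $W_1$ distance between $P$ and the empirical distribution of $U$ is at most $1/\sqrt N$. By Markov's inequality, $|F(U)-F(P)|\le8L/\sqrt N$ with probability at least $7/8$. The same holds for $V$ and $Q$.

For large $N$, the vectors are thus $c_1/(4d)$-separated. Lemma 1 with $b=\frac12$ gives regret at least $c_1h\sqrt T/(64d)\ge c\sqrt{T/\log N}$. ■

The logarithm for the median has the same origin as the one in computing a majority of noisy bits [23].

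*Proof of Theorem 4 (lower bound):* Let $j=\lceil N/2\rceil$. Draw $U$ and $V$ uniformly from the sign vectors with exactly $j-1$ and exactly $j$ negative entries, respectively. Their medians are $1$ and $-1$.

Take $h^2=(\log N)/16$, so that $\delta\le\frac12$ for $T\ge N$. By (6), $1-\mathrm{TV}(B_1,B_{-1})\ge\eta$, where $\eta=1/(2\sqrt N)$. Hence
$$B_{\pm1}=\eta\Pi+(1-\eta)\Pi_\pm$$
for some probability measures $\Pi,\Pi_+,\Pi_-$. The observations can therefore be generated from a copy of the sign vector in which each entry is erased independently with probability $\eta$. It suffices to compare the erased copies.

Given the numbers of surviving negative and positive entries, both copies are uniformly arranged. These two numbers are independent binomial variables with success probability $1-\eta$. Their trial counts are $(j-1,N-j+1)$ under $U$ and $(j,N-j)$ under $V$.

Adding one trial to a binomial variable $Y$ changes its law in total variation by at most $\mathrm{TV}(Y,Y+1)$. By unimodality, this equals $\max_y\mathbf P(Y=y)$. That maximum tends to zero, since the variances are of order $\sqrt N$. So $\mathrm{TV}(\mathbf P_U,\mathbf P_V)\le\frac12$ for large $N$. Lemma 1 with $b=\frac12$ and $g=1$ gives regret at least $h\sqrt T/16$. ■

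### D. Regret of Algorithm 1

*Lemma 7:* The plug-in estimator has accuracy $1/\sqrt N$ for the average and $\Lambda\sqrt{\log N}$ for every rule. For regular rules, the Fourier estimator has accuracy $C_0L/\sqrt{\log N}$, with an absolute constant $C_0\ge1$.

*Proof:* The first claim is a variance bound. The second follows from the sub-Gaussian maximal inequality, which bounds the expected largest error of the $N$ sample means by $\sqrt{\log(2N)/(2n)}$.

For the third, let $x_i=\mu_{i,k}$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. For $y\in[0,1]^N$,
$$S_j(y)=\max_{z\in[0,1]}\Big\{\frac{jz}N-\frac1N\sum_i(z-y_i)_+\Big\}=\max_{z\in[0,1]}\Big\{\frac{jz}N-\frac{H_y(z)+z-H_y(0)}2\Big\}.$$
By (3) and the choice of $\hat x$,
$$|F(\hat x)-F(x)|\le L\|H_{\hat x}-H_x\|\le2L\|\hat H-H_x\|. \tag{10}$$

A Chernoff bound gives $\mathbf P(K_i>n)\le(e/8)^n\le e^{-n}$. Extend the samples to infinite sequences and replace $\min\{K_i,n\}$ by $K_i$. This changes the expected error of $F(\hat x)$ by at most $Ne^{-n}$, which is $O(1/\sqrt{n\log N})$ for $n\ge N$. We analyze this untruncated version.

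Let $q_i\le1$ be the second moment of agent $i$'s reward, and put $\zeta_i=\lambda^{-1}\sum_{s\le K_i}X_s-x_i$. Conditioning on $K_i$ gives $\mathbf E\zeta_i=0$, $\mathbf E\zeta_i^2=q_i/\lambda$, and
$$\mathbf EZ_i(\xi)=e^{\mathrm i\xi x_i},\qquad\mathbf E[\zeta_iZ_i(\xi)]=\frac{\mathrm i\xi q_i}\lambda e^{\mathrm i\xi x_i},\qquad\mathbf E|Z_i(\xi)|^2=e^{\xi^2q_i/\lambda}.$$
Define $\rho_i$ by $Z_i(\xi)=e^{\mathrm i\xi x_i}(1+\mathrm i\xi\zeta_i+\rho_i(\xi))$. These identities show that $\rho_i(\xi)$ is orthogonal to both $1$ and $\zeta_i$. Therefore
$$\mathbf E|\rho_i(\xi)|^2=e^{\xi^2q_i/\lambda}-1-\frac{\xi^2q_i}\lambda\le\frac{\xi^4}{\lambda^2}e^{\xi^2/\lambda}. \tag{11}$$

The identity $|y|=\frac2\pi\int_0^\infty(1-\cos\xi y)\xi^{-2}d\xi$ yields
$$G(y):=\mathbf E\Big|y+\frac J\omega\Big|=\frac2\pi\int_0^\infty\frac{1-\psi(\xi/\omega)\cos\xi y}{\xi^2}\,d\xi.$$
Substituting the decomposition of $Z_i$ into (4) gives
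$$\hat H(z)=\frac1N\sum_iG(x_i-z)+\frac1N\sum_i\zeta_iG'(x_i-z)+E(z),$$
where
$$\|E\|\le\int_0^\omega\Big|\frac1N\sum_ie^{\mathrm i\xi x_i}\rho_i(\xi)\Big|\frac{d\xi}{\xi^2}.$$

The first sum is within $\mathbf E|J|/\omega$ of $H_x(z)$.

For the second, number the agents so that $x_1\le\dots\le x_N$. The function $G'$ is nondecreasing with values in $[-1,1]$. Summation by parts bounds the second sum, for all $z$ simultaneously, by $\frac3N\max_j|\sum_{i\le j}\zeta_i|$. By Doob's inequality, this has expectation at most $6/\sqrt{N\lambda}$.

Finally, independence and (11) give $\mathbf E\|E\|\le\omega e^{\omega^2/(2\lambda)}/(\lambda\sqrt N)$. Inserting the value of $\omega$,
$$\mathbf E\|\hat H-H_x\|\le\frac1{\sqrt\lambda}\Big(\frac{\sqrt2\,\mathbf E|J|}{\sqrt{\log N}}+\frac6{\sqrt N}+\frac{\sqrt{\log N}}{N^{1/4}}\Big)=O\Big(\frac1{\sqrt{n\log N}}\Big).$$
Together with (10), this proves the claim. ■

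*Lemma 8:* If the estimator has accuracy $r\ge1/\sqrt N$ and $T\ge T_0$, then Algorithm 1 satisfies $R_i(T)\le C_1r\sqrt{MT}$, with an absolute constant $C_1$.

*Proof:* Until a relayed item has reached everyone, it reaches a new agent in every $l$ steps. Since $n_0\ge Nl$, all relays finish in time. Labels are almost surely distinct. So all agents obtain the correct $N$, compute the same indices, and pull the same arms.

We may generate all the estimates $\hat\mu_{k,s}$ in advance from independent samples. Note that $r/\sqrt{n_s}=\varepsilon\sqrt{u_s}$. A median of five errs by more than $y$ only if three of the five estimates do. Markov's inequality thus gives
$$\mathbf P(|\hat\mu_{k,s}-\mu_k|>y)\le10\big(\varepsilon\sqrt{u_s}/y\big)^3.$$
Let $w_{k,s}=(|\hat\mu_{k,s}-\mu_k|-b_s)_+$. Integrating over $y\ge b_s$,
$$\mathbf Ew_{k,s}\le5\varepsilon\min\{u_s^{-1/4},u_s^{3/2}\}. \tag{12}$$

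Let $k^*$ be an optimal arm and $W=\sum_sw_{k^*,s}$. The numbers $u_s$ form a geometric sequence with ratio $\frac12$, so (12) gives $\mathbf EW=O(\varepsilon)$. The index of $k^*$ is always at least $\mu_{k^*}-W$. Hence, if arm $k$ is selected while its index is $\hat\mu_{k,s}+b_s$, then
$$\Delta_k\le W+2b_s+w_{k,s}.$$
This happens at most once for each pair $(k,s)$, and the resulting epoch lasts at most $6n_{s+1}=12T/(Mu_s)$ steps. The initialization and the first epochs of the $M$ arms take at most $7Mn_0$ steps. Therefore
$$R_i(T)\le7Mn_0+T(\mathbf EW+2\varepsilon)+24T\varepsilon\sum_{s:u_s\ge1}u_s^{-1/8}+60T\varepsilon\sum_s\min\{u_s^{-5/4},u_s^{1/2}\}.$$
Both series are bounded by absolute constants, and $T\varepsilon=r\sqrt{MT}$. Since $T^{1/4}\ge MN$, we also have $Mn_0\le2\sqrt T/N\le2r\sqrt{MT}$. ■

*Proof of Theorems 1, 3 and 4 (upper bounds):* Insert the three accuracies of Lemma 7 into Lemma 8. ■

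## V. Conclusion

Among anonymous, monotone, unit-free ways of valuing an arm, the average is the only one whose collaborative gain is polynomial in the size of the network. For general Lipschitz rules, a polynomial gain forces first-order agreement with the average. Every other regular unit-free rule has gain of exact order $\log N$, and the median has gain of exact order $1/\log N$. These losses persist under unlimited communication.

Several questions remain. The largest gain available to a unit-free rule other than the average lies between order $\log N$ and $N^{o(1)}$, and it is not determined here. The bounds of Theorems 3 and 4 match in $N$ and $T$ but differ by a factor $\sqrt M$. Algorithm 1 also relays whole records and needs a horizon polynomial in $M$, $N$ and $l$. The Fourier estimator depends on the records only through their network average, so a consensus implementation with short messages is a natural next step.
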